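# Restless bandits beyond the indexability threshold: NP-hardness of the Whittle index and a smoothed $O(K^3)$ algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A restless bandit with discount factor $\beta$ is known to be indexable if $\kappa=\beta\delta/(1-\beta)\le 1$, where $\delta$ bounds the total variation distance between its active and passive transition laws. This covers every bandit with $\beta\le 1/2$. We ask how badly indexability can fail once $\kappa$ exceeds $1$. In the worst case the change is abrupt. For every $\kappa>1$, the largest number of passive sets of a $K$-state bandit is more than $2^{K-2}$, against $K+1$ for $\kappa\le1$. Moreover, the quantity that defines the Whittle index becomes strongly NP-hard to approximate. Both results hold for bandits whose active action is a restart in all states but one. With random costs the change is gradual. If the costs are independent, lie in an interval of length $R$, and have densities at most $\phi$, then the expected number of passive sets is at most $K+1+4K\sqrt{\phi R\kappa\log\kappa}$. This bound is tight up to an absolute constant. Consequently, for fixed $\beta$ and $\phi R$, all indices can be computed in $O(K^3)$ expected operations without assuming indexability.

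## 1. Introduction

In a restless bandit problem, a controller shares a scarce resource among several Markov processes, called arms, which keep evolving whether or not they are served. When idle arms are frozen and one arm is served at a time, Gittins [11] showed that an index rule is optimal. Without these restrictions the problem is PSPACE-hard [17]. Whittle [20] proposed to study each arm separately, charge a penalty $\lambda$ for serving it, and rank each state by the smallest penalty at which idling becomes preferable.

This ranking is usually considered for *indexable* arms, whose set of passive states grows with $\lambda$. Niño-Mora [14] showed that every arm is indexable when the discount factor is small enough. Akbarzadeh and Mahajan [1, Proposition 2] gave explicit conditions. An arm is indexable if its active action restarts it from a fixed distribution. It is also indexable if its two transition laws are within total variation distance $(1-\beta)/\beta$ at every state, and hence whenever $\beta\le1/2$.

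Indexable arms are computationally easy. Their indices can be found in $O(K^3)$ operations by versions of the adaptive greedy algorithm [1, 16]. Indexability can also be tested efficiently [10, 15], and Gast, Gaujal and Khun [10] perform both tasks in subcubic time. These methods either assume indexability or stop once it is violated. Whittle's formula, however, makes sense for every arm. One might hope that an arm which barely violates the conditions of [1] is nearly indexable, and that the formula remains easy to evaluate. To our knowledge, this question has not been studied. We answer it with three contributions.

First, we show that any relaxation of the total variation condition allows more than a quarter of all $2^K$ subsets of the state space to appear as passive sets. Near the threshold, the fraction $1/4$ is asymptotically exact.

Second, we show that the same condition is the exact boundary of tractability, unless P = NP. In particular, Whittle's formula can be evaluated in polynomial time for $\beta\le1/2$, and is strongly NP-hard to approximate for every fixed rational $\beta>1/2$. Unlike the hardness result of [17], this concerns a single, explicitly given arm.

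Third, we determine the largest expected number of passive sets, up to an absolute constant, when the costs are slightly random and the transition matrices are arbitrary. It is linear in $K$. This extends the $O(K^3)$ guarantee of [1], in expectation, to non-indexable arms.

Section 4.3 relates these results to earlier work on parametric linear programming.

**Notation.** We write $u^+=\max\{u,0\}$, and $\log$ is the natural logarithm. Distributions are row vectors, $e_x$ is the point mass at $x$, and $P_x$ is row $x$ of a matrix $P$. For a row vector $d$ whose entries sum to zero, $\|d\|=\sum_y d_y^+=\frac12\sum_y|d_y|$. Thus $|du|\le\|d\|(\max u-\min u)$ for every column vector $u$. A prime on a function denotes its derivative in $\lambda$.

## 2. Restless bandits: model and measures of non-indexability

### 2.1. Restless bandit process

A restless bandit process (RB) has a state space $\mathcal X$ of finite size $K$, a passive action $0$, an active action $1$, transition matrices $P(0),P(1)$, costs $c(x,a)$, and a discount factor $\beta\in(0,1)$. For a penalty $\lambda\in\mathbb R$, the value function is the unique solution of

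$$
V_\lambda(x)=\min_{a\in\{0,1\}}H_\lambda(x,a),\qquad H_\lambda(x,a)=(1-\beta)\bigl(c(x,a)+\lambda a\bigr)+\beta P_x(a)V_\lambda. \tag{1}
$$

The *gap* at $x$ is $\Delta_\lambda(x)=H_\lambda(x,1)-H_\lambda(x,0)$. As in [1], the *passive set* is $\Pi_\lambda=\{x:\Delta_\lambda(x)>0\}$.

### 2.2. Indexability, reversals and the Whittle index

The RB is *indexable* if $\Pi_\lambda$ is nondecreasing in $\lambda$. Whether or not this holds, we define the *Whittle index* by the usual formula

$$
w(x)=\inf\{\lambda:x\in\Pi_\lambda\}.
$$

We measure non-indexability in two ways.

- $B$ is the number of distinct sets $\Pi_\lambda$, $\lambda\in\mathbb R$.
- $r(x)$ is the number of *reversals* at $x$, that is, the number of times $x$ leaves the passive set as $\lambda$ increases. Formally, it is the number of bounded components of $\{\lambda:\Delta_\lambda(x)>0\}$.

For $\delta\in(0,1]$, let $\mathcal C(\beta,\delta)$ be the class of RBs with discount factor $\beta$ such that $\|P_x(1)-P_x(0)\|\le\delta$ for all $x$. Define

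$$
\kappa=\frac{\beta\delta}{1-\beta}.
$$

The choice $\delta=1$ places no restriction on the RB. In that case $\kappa>1$ means $\beta>1/2$.

### 2.3. Basic properties of passive sets

For $S\subseteq\mathcal X$, let $g^S$ be the policy that is passive exactly on $S$, viewed as a $0$–$1$ vector. Let $P^S$ and $c^S$ be its transition matrix and cost vector, and put $\Phi^S=(I-\beta P^S)^{-1}$. Its value is $J^S_\lambda=D^S+\lambda N^S$, where

$$
D^S=(1-\beta)\Phi^Sc^S,\qquad N^S=(1-\beta)\Phi^Sg^S. \tag{2}
$$

Replacing $V_\lambda$ by $J^S_\lambda$ in the definition of the gap gives $\Delta^S_\lambda=F^S+\lambda W^S$, where

$$
\begin{aligned}
F^S(x)&=(1-\beta)\bigl(c(x,1)-c(x,0)\bigr)+\beta\bigl(P_x(1)-P_x(0)\bigr)D^S,\\
W^S(x)&=(1-\beta)+\beta\bigl(P_x(1)-P_x(0)\bigr)N^S.
\end{aligned} \tag{3}
$$

The following facts are standard; compare [1, Section 3.1] and [10, Lemma 2].

**Lemma 1.**

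a. *$V_\lambda(x)$ is concave and piecewise linear in $\lambda$, with slopes in $[0,1]$. At $\lambda$ it has a supergradient at most $\beta$ if $x\in\Pi_\lambda$, and a supergradient at least $1-\beta$ if $x\notin\Pi_\lambda$.*

b. *The set $I_S=\{\lambda:\Pi_\lambda=S\}$ is the possibly empty interval on which $\Delta^S_\lambda>0$ on $S$ and $\Delta^S_\lambda\le0$ off $S$. On its closure, $\Delta_\lambda=\Delta^S_\lambda$. The interval $I_\emptyset$ is unbounded below, and $I_{\mathcal X}$ is unbounded above.*

*Proof.* We have $V_\lambda(x)=\min_SJ^S_\lambda(x)$ and $0\le N^S\le1$. For $S=\Pi_\lambda$, the number $N^S(x)=(1-\beta)g^S(x)+\beta P^S_xN^S$ is a supergradient. This proves part a.

If $\Pi_\lambda=S$, then $V_\lambda=J^S_\lambda$ and the sign conditions hold. Conversely, the sign conditions imply that $J^S_\lambda$ solves (1), so $\Pi_\lambda=S$. The last claim follows from $W^\emptyset=W^{\mathcal X}=1-\beta$. ∎

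List the nonempty intervals $I_S$ from left to right. Along this list, the membership of $x$ changes exactly $2r(x)+1$ times. Therefore

$$
B\le K+1+2\sum_{x}r(x), \tag{4}
$$

with equality if consecutive passive sets always differ in a single state. The RB is indexable exactly when $r\equiv0$.

For an RB in $\mathcal C(\beta,\delta)$, wherever $V_\lambda$ is differentiable,

$$
\Delta'_\lambda(x)=(1-\beta)+\beta\bigl(P_x(1)-P_x(0)\bigr)V'_\lambda\ \ge\ (1-\beta)\bigl[1-\kappa(\max V'_\lambda-\min V'_\lambda)\bigr]. \tag{5}
$$

If $\kappa\le1$, the gaps are therefore nondecreasing, the RB is indexable, and $B\le K+1$. This is the condition of [1]. **From now on we assume $\kappa>1$.**

## 3. Worst-case behavior above the threshold

Call an RB an *almost-restart bandit* if all but one of the rows of $P(1)$ are equal. Without the exceptional row, it would be indexable for every $\beta$ [1, Proposition 2b].

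### 3.1. Preliminary results

A *program* of length $k$ is a list of functions of the form

$$
u_i(\lambda)=\alpha_i+\gamma_i\lambda+\sum_{j<i}A_{ij}\,u_j(\lambda)^+,\qquad i=1,\dots,k. \tag{6}
$$

Its *weight* is $\max_i\bigl(|\alpha_i|+|\gamma_i|+\sum_j|A_{ij}|\bigr)$. Define

$$
p=\frac{1-\beta}{\beta},\qquad \eta=\frac{\delta-p}{2},\qquad \varepsilon_k=\frac{\beta\eta(1-\beta)^2}{k}.
$$

These numbers are positive because $\kappa>1$.

**Proposition 1.** *Consider a program of length $k$ and weight at most $\varepsilon_k$. There is an almost-restart bandit in $\mathcal C(\beta,\delta)$, with states $\{1,\dots,k,\bot,\top\}$ and costs in $[-1,1]$, and a number $\lambda_0\le0$, such that:*

a. *$\Delta_\lambda(i)=u_i(\lambda)$ for $1\le i\le k$ and $\lambda\in[\lambda_0,1]$;*

b. *each $\Delta_\lambda(i)$ is strictly increasing on $(-\infty,\lambda_0]$ and on $[1,\infty)$;*

c. *$\Delta_\lambda(\bot)>0>\Delta_\lambda(\top)$ for $\lambda\in(0,1)$.*

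The construction and proof are in Appendix A. The idea is as follows. For $\lambda\in[0,1]$, state $\top$ pays the penalty forever and state $\bot$ never pays it. At state $i$, the passive action moves probability $p$ from $\bot$ to $\top$, which exactly cancels the penalty saved by idling. The remaining allowance $\delta-p$ can then be used freely.

The weight restriction is harmless. Suppose a program has weight at most $M$, where $M\ge1$. Choose integer depths $h(i)\ge1$ such that $h(j)<h(i)$ whenever $A_{ij}\ne0$; for instance, $h(i)=i$. Let $\rho=\varepsilon_k/M$. Then the functions $\rho^{h(i)}u_i$ form a program with coefficients

$$
\rho^{h(i)}\alpha_i,\qquad \rho^{h(i)}\gamma_i,\qquad \rho^{h(i)-h(j)}A_{ij}. \tag{7}
$$

This program has weight at most $\varepsilon_k$, and its functions have the same signs as the original ones.

We will use programs that iterate the tent map $T(t)=2-3|t|$.

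**Lemma 2.** *For every $s\in\{-1,1\}^n$ there is a $t\in[-1,1]$ such that $s_jT^{j-1}(t)\in[1/3,1]$ for $j=1,\dots,n$.*

*Proof.* The map $T$ sends each of $[-1,-1/3]$ and $[1/3,1]$ onto $[-1,1]$. Put $t_n=s_n$. For $j=n-1,\dots,1$, let $t_j$ be the preimage of $t_{j+1}$ in the interval with sign $s_j$. Take $t=t_1$. ∎

### 3.2. The number of passive sets

**Theorem 1.** *Let $\kappa>1$ and $K\ge3$.*

a. *Some $K$-state almost-restart bandit in $\mathcal C(\beta,\delta)$ has $B\ge2^{K-2}+2$.*

b. *If $\kappa\le1/\beta$, then every $K$-state RB in $\mathcal C(\beta,\delta)$ has $B\le2^{K-2}+2K+2$.*

*In particular, for $1/2<\beta\le(\sqrt5-1)/2$, the largest possible value of $B$ is $(\tfrac14+o(1))2^K$.*

*Proof.* For part a, let $k=K-2$ and $u_j(\lambda)=T^{j-1}(2\lambda-1)$. We have $u_{j+1}=2+3u_j-6u_j^+$. Substituting the expression (6) for $u_j$ in the term $3u_j$ shows, by induction, that these functions form a program. Rescale it by (7) and apply Proposition 1.

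By Lemma 2 and continuity, each of the $2^k$ strict sign patterns of $(\Delta_\lambda(1),\dots,\Delta_\lambda(k))$ occurs on an open subinterval of $(0,1)$. The corresponding passive sets contain $\bot$ and omit $\top$. The sets $\emptyset$ and $\mathcal X$ also occur.

For part b, cut the real line at the breakpoints of $V_\lambda$. Call a resulting open interval *bad* if some gap has negative slope on it. The two unbounded intervals are not bad. If no interval is bad, then $B\le K+1$. Otherwise, let $\lambda^-$ be the left end of the first bad interval and $\lambda^+$ the right end of the last.

On a bad interval, (5) gives $\max V'_\lambda-\min V'_\lambda>1/\kappa\ge\beta$. Hence some state $z$ has $V'_\lambda(z)<1-\beta$ on the first bad interval, and some state $y$ has $V'_\lambda(y)>\beta$ on the last. By concavity, the same inequalities hold for all supergradients at every $\lambda\in(\lambda^-,\lambda^+)$. Lemma 1a then gives $z\in\Pi_\lambda$ and $y\notin\Pi_\lambda$ throughout this interval, so at most $2^{K-2}$ passive sets occur there.

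On each of $(-\infty,\lambda^-]$ and $[\lambda^+,\infty)$ the passive sets are nested, so each half-line contributes at most $K+1$ sets. The final statement is the case $\delta=1$. ∎

### 3.3. Hardness of computing the Whittle index

**Theorem 2.** *Fix rational $\beta$ and $\delta$ with $\kappa>1$. Let the input be an almost-restart bandit in $\mathcal C(\beta,\delta)$ with rational data and costs in $[-1,1]$, together with a state $x$.*

a. *It is strongly NP-hard to distinguish $w(x)<1/6$ from $w(x)>1$. In particular, it is strongly NP-hard to approximate $w(x)$ within additive error $1/3$.*

b. *It is strongly NP-complete to decide whether $r(x)\ge1$.*

*Proof.* We reduce from satisfiability with at most three literals per clause. Add to the given formula two new variables $z_1,z_2$ and the unit clauses $(z_1)$ and $(z_2)$. Let the resulting formula have variables $z_1,\dots,z_n$ and $m$ clauses. For each clause $C$, define

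$$
t_j=T^{j-1}(4\lambda),\qquad s_C=\sum_{z_j\in C}t_j^++\sum_{\neg z_j\in C}(-t_j)^+,\qquad u(\lambda)=1-2\sum_C(1-3s_C)^+.
$$

Associate with $\lambda$ the assignment in which $z_j$ is true exactly when $t_j>0$. If this assignment violates a clause $C$, then $s_C=0$ and $u(\lambda)\le-1$. The two unit clauses hold only if $0<\lambda<1/6$. We conclude the following.

- We always have $u\le-1$ outside $(0,1/6)$.
- If the formula is unsatisfiable, then $u\le-1$ everywhere.
- If it is satisfiable, Lemma 2 gives a $\lambda$ at which every $s_C\ge1/3$, so that $u(\lambda)=1$.

We compute $u$ by a program arranged in layers. For $j\le n$, layer $j$ consists of the functions $1$, $t_j$, $-t_j$, and $(\pm t_i)^+$ for $i<j$. Layer $n+1$ consists of $1$ and the functions $1-3s_C$. Layer $n+2$ consists of $u$. Every function after the first layer is an integer combination of positive parts of functions in the preceding layer. The program has length $k=O(n^2+m)$ and weight at most $M=2m+10$.

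Rescale by (7), using the layer as the depth. Every new coefficient equals $\rho$ times an integer of absolute value at most $M$. The formulas of Appendix A therefore produce, in polynomial time, an RB whose data have polynomially bounded numerators and denominators.

Let $x$ be the state representing $u$. By Proposition 1, $\Delta_\lambda(x)=\rho^{n+2}u(\lambda)$ on $[\lambda_0,1]$, and the gap is strictly increasing on either side of this interval. If the formula is unsatisfiable, the gap is negative on $(-\infty,1]$ and increasing afterwards, so $w(x)>1$ and $r(x)=0$. If the formula is satisfiable, the gap is positive somewhere in $(0,1/6)$ and negative at $1$, so $w(x)<1/6$ and $r(x)\ge1$.

For membership in NP, a certificate of $r(x)\ge1$ is a pair $S_1,S_2$ with $x\in S_1\setminus S_2$ such that $I_{S_1}$ and $I_{S_2}$ are nonempty and the first lies to the left of the second. It can be checked in polynomial time by Lemma 1b. ∎

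**Some remarks**

1. Whether *some* state has a reversal is the indexability question, which can be decided efficiently [10, 15], up to the convention used for ties. By Theorem 2b, the same question for a *given* state is NP-complete.

2. The examples do not rely on ties. The policies counted in Theorem 1a are uniquely optimal on open intervals. Theorem 2a is unchanged if $w(x)$ is defined using $\Delta_\lambda(x)\ge0$.

3. Bisection on $\lambda$ efficiently approximates *a* zero of the gap. Theorem 2 concerns the first one.

4. On $[0,1]$, the gap at the output state is exponentially small, although the input numbers are not. This suggests that the examples are sensitive to noise, which we quantify next.

## 4. Restless bandits with random costs

We now keep the transition matrices fixed and arbitrary within $\mathcal C(\beta,\delta)$, and make the following assumption.

**(R)** The $2K$ costs $c(x,a)$ are independent, take values in a common interval of length $R$, and have densities bounded by $\phi$.

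For example, one may add independent uniform noise of width $1/\phi$ to arbitrary nominal costs.

### 4.1. The expected number of passive sets

**Lemma 3.** *Under (R), almost surely there is no $\lambda$ at which two states have zero gap. Consequently, (4) holds with equality almost surely.*

*Proof.* Fix $S$ and condition on the costs of the actions used by $g^S$. This fixes $D^S$, and $W^S$ is deterministic. By (3), $F^S(x)$ is then a nonconstant affine function of the unused cost at $x$. The variables $F^S(x)$ are thus conditionally independent and have densities. Hence, almost surely, no two of the functions $F^S(x)+\lambda W^S(x)$ have a common zero. A union bound over $S$ and Lemma 1b give the first claim.

A state whose membership changes at the boundary between two consecutive intervals $I_S$ has zero gap there. So consecutive passive sets differ in one state. ∎

**Theorem 3.** *Under (R), every state $x$ satisfies*

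$$
\mathbb E\bigl[r(x)^2\bigr]\le4\phi R\,\kappa\log\kappa .
$$

*Consequently, $\mathbb E[B]\le K+1+4K\sqrt{\phi R\,\kappa\log\kappa}$.*

The proof is in Appendix B. It balances two effects. A steep downward crossing of zero uses up part of the limited concavity of the value function. A shallow crossing is unlikely, because the gap then sweeps only a small range of levels.

The bound on $r(x)$ does not depend on $K$. For fixed $\phi R$, it tends to zero as $\kappa\downarrow1$, so it is a quantitative extension of the condition in [1]. Its order cannot be improved for any $\beta$ and $\delta$.

**Theorem 4.** *Fix $\beta$ and $\delta$ with $\kappa>1$. For all sufficiently large $\phi$, and all $K$ sufficiently large depending on $\phi$, there is a $K$-state RB in $\mathcal C(\beta,\delta)$ that satisfies (R) with $R=2$ and has*

$$
\mathbb E[B]\ge\frac{K}{200}\sqrt{\phi R\,\kappa\log\kappa}.
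$$

The proof is in Appendix C.

### 4.2. An algorithm that does not require indexability

The adaptive greedy algorithm only adds states to the passive set. Algorithm 1 also allows them to leave. It is the parametric simplex method [9], implemented with the Sherman–Morrison updates used in [1, 10]. Our contribution is the bound on its running time.

**Algorithm 1: Computing all passive sets and Whittle indices**

Initialize $S=\emptyset$ and $\Phi=(I-\beta P(1))^{-1}$. While $S\ne\mathcal X$:

1. Compute $F^S$ and $W^S$ from (2) and (3), using $\Phi^S=\Phi$.
2. Consider the states $x\notin S$ with $W^S(x)>0$ and the states $x\in S$ with $W^S(x)<0$. Let $y$ minimize $-F^S(x)/W^S(x)$ among them, and let $\lambda^*$ be the minimum.
3. Record $(\lambda^*,y)$. If $y$ is selected for the first time, set $w(y)=\lambda^*$.
4. With $a=g^S(y)$ and $q=P_y(1-a)-P_y(a)$, update
$$
\Phi\leftarrow\Phi+\frac{\beta\,\Phi_{\cdot y}\,(q\Phi)}{1-\beta\,q\Phi_{\cdot y}},\qquad S\leftarrow S\,\triangle\,\{y\}.
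$$

**Corollary 1.** *Under (R), Algorithm 1 almost surely finds every passive set and every index $w(x)$ exactly. Its expected number of arithmetic operations is*

$$
O\Bigl(K^3\bigl(1+\sqrt{\phi R\,\kappa\log\kappa}\bigr)\Bigr).
$$

*Proof.* Suppose $I_S$ is nonempty and $S\ne\mathcal X$, as is true initially. By Lemma 1b, $I_S$ is bounded above, its right endpoint is $\lambda^*$, and $\Delta_{\lambda^*}(y)=0$. By Lemma 3, no other state has zero gap at $\lambda^*$, so no other state changes membership near $\lambda^*$. The next passive set is therefore $S\triangle\{y\}$. By induction, the algorithm visits all passive sets in order.

Step 4 is the Sherman–Morrison formula, which applies because $I-\beta P^S$ is invertible for every $S$. Initialization takes $O(K^3)$ operations, and each of the $B-1$ iterations takes $O(K^2)$. Now apply Theorem 3. ∎

### 4.3. Discussion on parametric linear programming

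Problem (1) is a parametric linear program. General programs of this kind can have exponentially many breakpoints [5, 13], and some pivot rules take exponential time on Markov decision processes [12]. The idea of using a long pivot sequence to enumerate the candidate solutions of a hard problem appears in Disser and Skutella [7]; see also Fearnley and Savani [8]. Iterating a tent map to create many linear pieces is familiar from the theory of ReLU networks [19].

These results do not apply directly to restless bandits, because $\lambda$ enters the cost of every state in the same way. For $\kappa\le1$ this restriction rules out all such behavior. Proposition 1 shows that it offers no protection once $\kappa>1$.

Smoothed analysis is due to Spielman and Teng [18]. The bounded-density model comes from Beier and Vöcking [3], and it was applied to the successive shortest path algorithm in [4]. Bach and Huiberts [2] obtain a square-root dependence on the inverse noise level for general linear programs, by a related trade-off between edge lengths and angles. They perturb the constraints and randomize one of the two objectives, and their bound grows as $d^{11/4}$ in the dimension $d$. Theorem 3 leaves the constraints and the parametric direction fixed, and is linear in $K$. Noise does not always help in this way: policy iteration has superpolynomial smoothed complexity [6].

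## 5. Conclusion

The condition $\beta\delta\le1-\beta$ marks a sharp transition. When it holds, an arm has at most $K+1$ passive sets and its indices are easy to compute. When it fails, an arm can have more than $2^{K-2}$ passive sets and its indices are NP-hard to approximate, even if only one state fails to restart. Random costs reduce the worst case to order $\sqrt{\phi R\kappa\log\kappa}$ expected reversals per state, and so restore cubic running time. For $\kappa>1/\beta$, we have determined the largest number of passive sets only within a factor of four, and the exact constant remains open.

## Appendix A. Proof of Proposition 1

Write $\varepsilon=\varepsilon_k$. Then $\varepsilon/\beta\le\min\{\eta/k,\,p\}$ and $\varepsilon<(1-\beta)^2$.

**Construction.** Define the row vectors

$$
Q=(1-\eta)e_\bot+\frac\eta k\sum_{j=1}^ke_j,\qquad \ell_j=(1-\beta)e_\top+\beta Q-e_j,\qquad d_i=\gamma_i(e_\top-e_\bot)+\sum_{j<i}A_{ij}\ell_j .
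$$

The RB is given by the following table.

| State $x$ | $P_x(0)$ | $P_x(1)$ | $c(x,0)$ | $c(x,1)$ |
|---|---|---|---|---|
| $\top$ | $e_\top$ | $e_\top$ | $1$ | $0$ |
| $\bot$ | $e_\bot$ | $Q$ | $0$ | $1$ |
| $i$ | $Q+p(e_\top-e_\bot)-d_i/\beta$ | $Q$ | $-\alpha_i/(1-\beta)$ | $0$ |

Each of $e_\top-e_\bot$ and $\ell_j$ is a difference of two distributions. Hence $d_i$ sums to zero and $\|d_i\|\le\varepsilon$. In particular, each entry of $d_i$ has absolute value at most $\varepsilon$.

The entries of $Q+p(e_\top-e_\bot)$ are $\eta/k$, $p$, and $1-\eta-p\ge\eta$. All are at least $\varepsilon/\beta$, so $P_i(0)$ is a distribution. The distance $\|P_x(1)-P_x(0)\|$ is $0$ at $\top$, is $\eta$ at $\bot$, and is at most $p+\eta<\delta$ at $i$. Finally, $|c(i,0)|\le\varepsilon/(1-\beta)<1-\beta$. The RB is thus an almost-restart bandit in $\mathcal C(\beta,\delta)$ with costs in $[-1,1]$.

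**The states $\top$ and $\bot$.** Since $\top$ is absorbing, $V_\lambda(\top)=\min\{\lambda,1\}$ and $\Delta_\lambda(\top)=(1-\beta)(\lambda-1)$.

Let $v(\lambda)=V_\lambda(\bot)$. Idling forever shows that $v\le0$. For $\lambda\ge0$, all penalized costs are at least $-(1-\beta)$, so

$$
H_\lambda(\bot,1)\ge(1-\beta)-\beta(1-\beta)>0.
$$

It follows that $v(\lambda)=H_\lambda(\bot,0)=\beta v(\lambda)$. Hence $v(\lambda)=0$ and $\Delta_\lambda(\bot)>0$ for $\lambda\ge0$. This proves part c.

The function $v$ is continuous and nondecreasing, and it tends to $-\infty$ as $\lambda\to-\infty$. Let $\lambda_0\le0$ be its smallest zero. For $\lambda<\lambda_0$ we have $v(\lambda)<\beta v(\lambda)=H_\lambda(\bot,0)$, so $\bot\notin\Pi_\lambda$. By Lemma 1a, $v$ has slope at least $1-\beta$ on $(-\infty,\lambda_0)$.

**The states $1,\dots,k$.** Since $\beta p=1-\beta$, the table gives

$$
\Delta_\lambda(i)=\alpha_i+(1-\beta)\bigl[(\lambda-1)^++v(\lambda)\bigr]+d_iV_\lambda. \tag{8}
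$$

Outside $[\lambda_0,1]$, the bracket has slope at least $1-\beta$. The last term has slope at least $-\|d_i\|\ge-\varepsilon$. The gap therefore has slope at least $(1-\beta)^2-\varepsilon>0$, which proves part b.

On $[\lambda_0,1]$, the bracket vanishes, $V_\lambda(\top)=\lambda$, and $V_\lambda(\bot)=0$. Moreover,

$$
\ell_jV_\lambda=(1-\beta)\lambda+\beta QV_\lambda-V_\lambda(j)=H_\lambda(j,1)-V_\lambda(j)=\Delta_\lambda(j)^+ .
$$

So (8) becomes $\Delta_\lambda(i)=\alpha_i+\gamma_i\lambda+\sum_{j<i}A_{ij}\Delta_\lambda(j)^+$. This is the recursion (6), and part a follows by induction on $i$. ∎

## Appendix B. Proof of Theorem 3

Fix $x$. We first separate the cost $c(x,1)$ from the other data. Let $U_\lambda=\min_{S\ni x}J^S_\lambda$ be the value function of the problem in which the active action is forbidden at $x$. Its components are concave and piecewise linear with slopes in $[0,1]$, and it does not depend on $c(x,1)$. Put

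$$
f(\lambda)=(1-\beta)\bigl(\lambda-c(x,0)\bigr)+\beta\bigl(P_x(1)-P_x(0)\bigr)U_\lambda,\qquad \xi=-(1-\beta)c(x,1).
$$

**Lemma 4.** *For every $\lambda$, the numbers $\Delta_\lambda(x)$ and $f(\lambda)-\xi$ have the same sign.*

*Proof.* If $f(\lambda)-\xi\ge0$, then $U_\lambda$ solves (1). If $\Delta_\lambda(x)\ge0$, then $V_\lambda$ solves the Bellman equation of the restricted problem. In either case $U_\lambda=V_\lambda$ and the two numbers coincide. In the remaining case both are negative. ∎

Condition on all costs other than $c(x,1)$. Then $f$ is fixed, and $\xi$ has density at most $\phi/(1-\beta)$. Almost surely, $\xi$ differs from the values of $f$ at $0$, at the breakpoints of $U_\lambda$, and on the pieces where $f$ is constant. By Lemma 4, every zero of the gap is then a sign change at a nonzero penalty, and $r(x)$ counts the changes from positive to negative. Write $r(x)=r_++r_-$, according to whether the change occurs at $\lambda>0$ or $\lambda<0$.

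**Step 1: a deterministic bound on the slopes.** Let $\mu$ and $\tilde\mu$ be the positive and negative parts of $\beta(P_x(0)-P_x(1))$. Each has mass at most $\beta\delta$. Away from breakpoints, define $b(\lambda)=\mu U'_\lambda$ and $\tilde b(\lambda)=\tilde\mu U'_\lambda$. Both functions are nonincreasing with values in $[0,\beta\delta]$, and

$$
f'=(1-\beta)+\tilde b-b. \tag{9}
$$

Suppose $r_+\ge1$, and let $\lambda_1<\dots<\lambda_{r_+}$ be the positive points at which $f$ crosses $\xi$ downwards. Put $s_j=-f'(\lambda_j)>0$ and $b_j=b(\lambda_j)$. By (9), $b_j>1-\beta$.

Between $\lambda_j$ and $\lambda_{j+1}$ there is a point $\nu$, not a breakpoint, with $f'(\nu)>0$. Monotonicity and (9) give

$$
b_{j+1}\le b(\nu)<(1-\beta)+\tilde b(\nu)\le(1-\beta)+\tilde b(\lambda_j)=b_j-s_j .
$$

If we set $b_{r_++1}=1-\beta$, then $b_{j+1}\le b_j-s_j$ also holds for $j=r_+$. Therefore

$$
\sum_{j=1}^{r_+}\frac{s_j}{b_j}\le\sum_{j=1}^{r_+}\Bigl(1-\frac{b_{j+1}}{b_j}\Bigr)\le\sum_{j=1}^{r_+}\log\frac{b_j}{b_{j+1}}=\log\frac{b_1}{1-\beta}\le\log\kappa .
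$$

By the Cauchy–Schwarz inequality,

$$
r_+^2\le(\log\kappa)\sum_{j=1}^{r_+}\frac{b_j}{s_j}. \tag{10}
$$

This also holds when $r_+=0$.

**Step 2: averaging over $\xi$.** Cut $(0,\infty)$ at the breakpoints of $U_\lambda$. Consider a piece $I$ on which $f$ has slope $-s<0$. The function $b$ is constant on $I$. The piece contributes $b/s$ to the sum in (10) exactly when $\xi\in f(I)$, which has probability at most $\phi s|I|/(1-\beta)$. Summing over pieces, the conditional expectation of that sum is at most

$$
\frac{\phi}{1-\beta}\int_0^\infty b(\lambda)\,d\lambda=\frac{\phi}{1-\beta}\,\mu\bigl(D^{\mathcal X}-U_0\bigr)\le\frac{\phi\,\beta\delta R}{1-\beta}=\phi R\kappa .
$$

Here we used that $U_\lambda=D^{\mathcal X}$ for large $\lambda$, and that the entries of $D^{\mathcal X}$ and $U_0$ are averages of costs. Hence $\mathbb E[r_+^2]\le\phi R\kappa\log\kappa$.

**Step 3: negative penalties.** Exchange the names of the two actions. The new RB belongs to $\mathcal C(\beta,\delta)$ and satisfies (R). Its value function is $V_{-\lambda}+\lambda$ and its gap is $-\Delta_{-\lambda}(x)$. Its count $r_+$ therefore equals the count $r_-$ of the original RB, so $\mathbb E[r_-^2]\le\phi R\kappa\log\kappa$.

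Since $r(x)^2\le2r_+^2+2r_-^2$, the first claim follows. The second follows from (4) and Jensen's inequality. ∎

## Appendix C. Proof of Theorem 4

Each cost will be a nominal value in $[0,1]$ plus independent uniform noise on $[-\sigma/2,\sigma/2]$, where $\sigma=1/\phi$. Put

$$
L=\log(1+\kappa),\qquad n=\Bigl\lfloor\tfrac1{16}\sqrt{\phi(\kappa-1)L}\Bigr\rfloor,\qquad h=4(1-\beta)\sigma .
$$

Take $\phi>2$ large enough that $L\le n\le\phi L/32$. Then (R) holds with $R=2$.

**Step 1: a zigzag function.** Let $\tau_j=\frac12e^{jL/n}$ for $0\le j\le n$, so that $\tau_n=(1+\kappa)/2\in(1,\kappa)$. Define $Z(0)=0$ and $Z(\tau_j)=(-1)^jh$. Extend $Z$ linearly between these nodes and as a constant after $\tau_n$. With

$$
G_j(\lambda)=\frac{\min\{\lambda,\tau_j\}}{\max\{\tau_j,1\}},
$$

we have $Z=\sum_j\omega_jG_j$ on $[0,\infty)$. Here $\omega_j$ is $\max\{\tau_j,1\}$ times the drop in the slope of $Z$ at $\tau_j$.

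The distance from $\tau_j$ to any other node is at least $\tau_jL/(2n)$. The slopes on both sides of $\tau_j$ therefore have absolute value at most $4hn/(\tau_jL)$. Since $\max\{\tau_j,1\}\le2\tau_j$,

$$
|\omega_j|\le\frac{16hn}{L},\qquad \sum_{j=0}^n|\omega_j|\le\frac{32hn^2}{L}\le\frac{(1-\beta)(\kappa-1)}2 .
$$

Put $\hat\omega_j=\omega_j$ for $j<n$ and $\hat\omega_n=\omega_n-(1-\beta)\tau_n$. Then

$$
\sum_j|\hat\omega_j|\le(1-\beta)\kappa=\beta\delta,\qquad (1-\beta)\lambda+\sum_j\hat\omega_jG_j(\lambda)=Z(\lambda)\quad\text{on }[0,\tau_n]. \tag{11}
$$

**Step 2: blocks.** A *block* consists of states $o,y_0,\dots,y_n$.

- The state $o$ is absorbing under both actions, with nominal costs $0$.
- The passive action at $y_j$ stays at $y_j$, with nominal cost $\min\{\tau_j,1\}$.
- The active action at $y_j$ has nominal cost $0$. It moves to $o$ with probability $(1-\beta)(\tau_j-1)^+/\beta\le\delta$, and otherwise stays at $y_j$.

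Fix $i<n$ and let $\lambda=\tau_i$. Since $\lambda>\sigma$, the state $o$ is passive, and $V_\lambda(o)=c(o,0)$ has mean zero.

The value $V_\lambda(y_j)$ is the smaller of the values of two policies, which are respectively passive and active at $y_j$. Their nominal values are $\tau_j/\max\{\tau_j,1\}$ and $\tau_i/\max\{\tau_j,1\}$. The noise adds to each a term of mean zero and absolute value at most $\sigma/2$.

If $j\ne i$, the nominal values differ by at least $L/(4n)>\sigma$. The noise then cannot change the minimizer, so $\mathbb E[V_\lambda(y_j)]=G_j(\tau_i)$. If $j=i$, this identity holds up to an error of $\sigma/2$. Define

$$
Y_i=(1-\beta)\tau_i+\sum_j\hat\omega_j\bigl(V_{\tau_i}(y_j)-V_{\tau_i}(o)\bigr).
$$

By (11),

$$
\bigl|\mathbb E[Y_i]-(-1)^ih\bigr|\le\frac{|\omega_i|\sigma}2\le\frac{8hn\sigma}{L}\le\frac h4 . \tag{12}
$$

**Step 3: test states.** Take $m=\lfloor K/(2n+4)\rfloor$ disjoint blocks. The remaining states, at least $K/2$ of them, are *test states*. Give each test state $x$ nominal costs $0$ and transition laws satisfying

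$$
P_x(1)-P_x(0)=d,\qquad d=\frac1{\beta m}\sum_{\text{blocks}}\ \sum_j\hat\omega_j(e_{y_j}-e_o).
$$

By (11), $\|d\|\le\delta$. Such laws are obtained by adding mass $1-\|d\|$, at one fixed state, to both the positive and the negative part of $d$. The resulting RB lies in $\mathcal C(\beta,\delta)$.

The gap $\Delta_{\tau_i}(x)$ at a test state equals the average of $Y_i$ over the blocks plus $(1-\beta)(c(x,1)-c(x,0))$. The latter term has absolute value at most $h/4$. The blocks are independent and identically distributed. For large $K$, the law of large numbers shows that, with probability at least $1/2$, all $n$ averages are within $h/4$ of their means.

On this event, (12) implies that $\Delta_{\tau_i}(x)$ has sign $(-1)^i$ for all $i<n$ and every test state $x$. Thus $r(x)\ge\lfloor n/2\rfloor$ for every test state. By Lemma 3, for large $\phi$,

$$
\mathbb E[B]\ge\frac K2\Bigl\lfloor\frac n2\Bigr\rfloor\ge\frac K{70}\sqrt{\phi(\kappa-1)L}.
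$$

Finally, $(\kappa-1)L\ge\frac13\kappa\log\kappa$. For $\kappa\ge2$ this follows from $\kappa-1\ge\kappa/2$. For $\kappa\le2$ it follows from $\kappa\log\kappa\le2(\kappa-1)$ and $L>2/3$. Since $R=2$ and $70\sqrt6<200$, the theorem follows. ∎

## References

[1] Akbarzadeh, N. and Mahajan, A. (2020). Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index. arXiv:2008.06111.

[2] Bach, E. and Huiberts, S. (2025). Optimal smoothed analysis of the simplex method. arXiv:2504.04197.

[3] Beier, R. and Vöcking, B. (2004). Random knapsack in expected polynomial time. *J. Comput. System Sci.* 69.

[4] Brunsch, T., Cornelissen, K., Manthey, B., Röglin, H. and Rösner, C. (2015). Smoothed analysis of the successive shortest path algorithm. *SIAM J. Comput.* 44.

[5] Carstensen, P. J. (1983). Complexity of some parametric integer and network programming problems. *Math. Programming* 26.

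[6] Christ, M. and Yannakakis, M. (2022). The smoothed complexity of policy iteration for Markov decision processes. arXiv:2212.00083.

[7] Disser, Y. and Skutella, M. (2015). The simplex algorithm is NP-mighty. *Proc. ACM–SIAM Symposium on Discrete Algorithms.*

[8] Fearnley, J. and Savani, R. (2015). The complexity of the simplex method. *Proc. ACM Symposium on Theory of Computing.*

[9] Gass, S. and Saaty, T. (1955). The computational algorithm for the parametric objective function. *Naval Res. Logist. Quart.* 2.

[10] Gast, N., Gaujal, B. and Khun, K. (2023). Testing indexability and computing Whittle and Gittins index in subcubic time. *Math. Methods Oper. Res.* 97. arXiv:2203.05207.

[11] Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *J. R. Statist. Soc. B* 41.

[12] Melekopoglou, M. and Condon, A. (1994). On the complexity of the policy improvement algorithm for Markov decision processes. *ORSA J. Comput.* 6.

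[13] Murty, K. G. (1980). Computational complexity of parametric linear programming. *Math. Programming* 19.

[14] Niño-Mora, J. (2001). Restless bandits, partial conservation laws and indexability. *Adv. Appl. Prob.* 33.

[15] Niño-Mora, J. (2007). Characterization and computation of restless bandit marginal productivity indices. *Proc. SMCtools.*

[16] Niño-Mora, J. (2020). A fast-pivoting algorithm for Whittle's restless bandit index. *Mathematics* 8. arXiv:2601.14819.

[17] Papadimitriou, C. H. and Tsitsiklis, J. N. (1999). The complexity of optimal queuing network control. *Math. Oper. Res.* 24.

[18] Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51.

[19] Telgarsky, M. (2016). Benefits of depth in neural networks. *Proc. Conference on Learning Theory.*

[20] Whittle, P. (1988). Restless bandits: activity allocation in a changing world. *J. Appl. Prob.* 25A.
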